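\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\theproposition}{A-\arabic{proposition}}
\renewcommand{\thelemma}{A-\arabic{lemma}}
\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Nondifferentiable Estimators and the\\ Almost-Everywhere Validity of the Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
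\noindent
Standard theory ties the bootstrap to differentiability, which many estimators of functions and sets lack on whole open sets of populations. We show that their bootstrap confidence sets are nevertheless valid at almost every population. For every pointwise Lipschitz plug-in estimator with values in any metric space, the ordinary bootstrap is consistent for the distance to the truth, and coverage is asymptotically exact unless that distance is of smaller order than $n^{-1/2}$. This includes uniform bands and Hausdorff confidence sets. For Lipschitz estimators, we prove a sharp, dimension-free bound on the set of sample sizes at which the bootstrap can be inaccurate. We also construct a uniformly valid critical value that agrees asymptotically with the ordinary one almost everywhere.
\end{abstract}

\section{Introduction}

The bootstrap confidence band is a routine tool in empirical economics. The researcher resamples the data, recomputes an estimated curve, records its largest deviation from the original, and takes a quantile of these deviations as the half-width. Theory is more guarded than practice. For directionally differentiable maps of an asymptotically Gaussian estimator, Fang and Santos (2019) show that the bootstrap is consistent only under full Hadamard differentiability. Estimators that involve a maximum, a constraint, or a bound often lack it. In this paper, we show that the band does not need differentiability. At almost every population, a pointwise Lipschitz condition is enough, whatever the estimated object and whatever the distance in which its error is measured.

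The question comes from Van Dijcke, Gunsilius and Wright (2026, henceforth VGW). To justify bands for a distributional synthetic control, they treat the population quantile functions as random, show that the weights are Lipschitz, and deduce almost sure differentiability from an infinite-dimensional Rademacher theorem. Is this a fact about one estimator, or a general principle? Their argument works because the nonsmooth step of their estimator has a finite-dimensional output. A Lipschitz map into a function space with the supremum norm can be nondifferentiable everywhere. Even for the upper envelope of two crossing distribution functions, the bootstrap of the error process is inconsistent on an open set of populations. Randomizing the population moves the kink without removing it.

We get around this by observing that a confidence band uses only the \emph{distance} between two values of the estimator. Distances have a first-order expansion almost everywhere even when the estimator has none. This leads to three results. First, the ordinary bootstrap confidence ball is valid at almost every population, for every pointwise Lipschitz map into every metric space (Theorem \ref{thm:main}). One consequence is a validity result for VGW's ordinal-outcome estimator, which their theorem does not cover, with no uniqueness condition on the weights. Second, we quantify the convergence uniformly over Lipschitz maps. The large sample sizes at which the average bootstrap error exceeds $\eps$ have logarithmic measure $O(\eps^{-2})$ in every dimension, and this order is attained (Theorem \ref{thm:scales}). Third, a modified critical value is valid uniformly, including at the exceptional populations, and is asymptotically equal to the ordinary one almost everywhere (Theorem \ref{thm:uniform}).

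These results relate to two literatures. The first studies the bootstrap for nonsmooth functionals. D\"umbgen (1993), Andrews (2000), and Fang and Santos (2019) establish its failure at kinks. Remedies estimate a directional derivative (Fang and Santos 2019; Hong and Li 2018). Closest to our setting, Firpo, Galvao and Parker (2023) show that value functions need not even be directionally differentiable in the supremum norm, and build bands from estimated derivatives of the test statistic. Theorem \ref{thm:main} shows that at almost every population no such modification is needed. Besides VGW, generic validity has been studied by Putter and van Zwet (1996), in the sense of Baire category and under a continuity condition on the sampling laws, and by Beran (1997) in parametric models. Cho and Russell (2024) restore the bootstrap for linear programs by perturbing them at random. Kojevnikov (2026) treats smooth functions of random parameters. To our knowledge, no earlier result gives validity for general Lipschitz estimators of functions or sets.

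The second literature is metric differentiation, which began with Kirchheim (1994). Our Proposition \ref{prop:diff} is a variant of its extension to pointwise Lipschitz maps on separable Banach spaces (Duda 2007), and its proof uses the dual description of Ambrosio and Kirchheim (2000). We include the proof because we need asymmetric distances, arbitrary domains, and nonlinear families of populations. Theorem \ref{thm:scales} is in the spirit of the quantitative differentiation theorems of Dorronsoro (1985) for real functions and Azzam and Schul (2014) for metric targets. The latter has a dimension-dependent constant. We obtain a universal constant and the exact exponent for the bootstrap error by combining the monotonicity of metric energies (Korevaar and Schoen 1993) with a Gaussian version of the averaging lemma of Golse, Lions, Perthame and Sentis (1988). Theorem \ref{thm:uniform} combines ideas of Berger and Boos (1994) and Lepski (1990).

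Section \ref{sec:approach} sets out the model, examples, and the procedure. Section \ref{sec:results} states and discusses the results, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Statistical Approach}\label{sec:approach}

\subsection{Data}

\paragraph{Sampling}
The population is summarized by an element $\theta$ of a Banach space $\D$, such as a vector of distribution functions under the supremum norm. Let $\hat\theta_n$ be an estimator, $\hat\theta_n^*$ its bootstrap version, and
\[
G_n=\sqrt n(\hat\theta_n-\theta),\qquad G_n^*=\sqrt n(\hat\theta_n^*-\hat\theta_n).
\]
We write $P^*$ and $\E^*$ for probability and expectation given the data, and $\BL(S)$ for the $1$-Lipschitz functions from $S$ to $[0,1]$. Expectations are outer where needed (van der Vaart and Wellner 1996). The real statistics and the laws that we integrate are assumed measurable in the data and in the population.

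\begin{assumption}\label{ass:clt}
There is a tight centered Gaussian law $\nu_\theta$ on $\D$ such that
\[
r_n(\theta):=\sup_{f\in\BL(\D)}\Big|\E_\theta f(G_n)-\int f\,d\nu_\theta\Big|
+\E_\theta\sup_{f\in\BL(\D)}\Big|\E^*f(G_n^*)-\int f\,d\nu_\theta\Big|\longrightarrow0 .
\]
\end{assumption}

This says that the bootstrap works for $\hat\theta_n$ itself. It holds for Efron's bootstrap of empirical measures on bounded Donsker classes (Gin\'e and Zinn 1990). Below, $G$ denotes a draw from $\nu_\theta$.

\paragraph{Random Populations}
Following VGW, we give ``almost every'' a meaning by drawing the population at random. Let $c_{00}=\bigcup_m\R^m$ be the space of finitely supported sequences.

\begin{assumption}\label{ass:pop}
The population is $\theta=\Psi(\xi)$, where $\xi=(\xi_1,\xi_2,\dots)$ has law $\mu$ on a Borel set $\Xi\subset\R^{\mathbb N}$ with $\Xi+c_{00}=\Xi$, and $\Psi:\Xi\to\D$ is Borel with separable range. Moreover:
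\begin{enumerate}
\item[(i)] For every $m$, $(\xi_1,\dots,\xi_m)$ has a Lebesgue density conditional on the other coordinates.
\item[(ii)] For every $m$ and $\xi$, the map $a\mapsto\Psi(\xi+a)$ on $\R^m$ is differentiable, and Lipschitz with a constant $L_m$ not depending on $\xi$. We write $\Psi'_\xi:c_{00}\to\D$ for its derivative at $0$.
\item[(iii)] For $\mu$-almost every $\xi$, Assumption \ref{ass:clt} holds at $\theta$, and $\nu_\theta$ is concentrated on the closure $\T_\xi$ of $\Psi'_\xi(c_{00})$.
\end{enumerate}
\end{assumption}

In words, the population varies continuously in the directions in which there is sampling noise. The researcher need not know $\mu$ or $\Psi$. There are three leading cases.

\emph{Finite dimension.} If $\D=\R^m$, let $\Psi$ read off the first $m$ coordinates. Any law with a density qualifies, so ``almost every'' refers to Lebesgue measure.

\emph{Gaussian reference measures.} As in VGW, let the law of $\theta$ be absolutely continuous with respect to a nondegenerate Gaussian measure on a separable closed subspace that carries the laws $\nu_\theta$. Take for $\Psi$ the series expansion $\theta_0+\sum_k\xi_ke_k$ of that measure. The $e_k$ have dense span in the subspace (Bogachev 1998, Sections 3.5--3.6).

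\emph{Random densities.} Let $dP_\xi\propto\exp(\sum_k\xi_kh_k)\,dP_0$, where the $h_k$ are bounded and have dense span in $L^2(P_0)$. Let the $\xi_k$ be independent with densities, and $\sum_k|\xi_k|\|h_k\|_\infty<\infty$. Put $\Psi(\xi)=(\int f\,dP_\xi)_{f\in\mathcal F}\in\ell^\infty(\mathcal F)$ for a bounded class $\mathcal F$ that is Donsker under each $P_\xi$. The partial derivatives of $\Psi$ are the maps $f\mapsto\mathrm{Cov}_{P_\xi}(f,h_k)$. Their closed span contains the Cameron--Martin space of the Brownian bridge, and hence its support.

\subsection{Targets and Examples}

The object of interest is $\phi(\theta)$, where $\phi:\D_\phi\to M$ is defined on a set $\D_\phi\subset\D$ containing $\theta$, $\hat\theta_n$, and $\hat\theta_n^*$. The set $M$ carries a \emph{distance}: a function $d:M\times M\to[0,\infty)$ with $d(y,y)=0$ that satisfies the triangle inequality. We do not require symmetry, so $d(y,z)=\sup_x(y(x)-z(x))_+$ is allowed and gives one-sided bands. Put $\bar d(y,z)=\max\{d(y,z),d(z,y)\}$.

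We call $\phi$ \emph{calm}, or pointwise Lipschitz, at $\theta$ if for some $k<\infty$
\[
\bar d(\phi(x),\phi(\theta))\le k\|x-\theta\|\qquad\text{for all $x\in\D_\phi$ near $\theta$.}
\]
We call it \emph{$1$-Lipschitz} if this holds with $k=1$ for all pairs of points. Table \ref{tab:ex} lists maps that are calm everywhere.

\begin{table}[ht]
\centering\small
\caption{Lipschitz Estimators of Functions and Sets}\label{tab:ex}
\begin{tabular}{lll}
\toprule
Input $\theta$ & Target $\phi(\theta)$ & Distance\\
\midrule
Distribution functions & Envelope $\max_jF_j$ & Supremum\\
Distribution functions & Makarov bound $x\mapsto\sup_u\{F_1(u)-F_0(u-x)\}$ & Supremum\\
Objective function & Value function $x\mapsto\sup_u\theta(u,x)$ & Supremum\\
Function on an interval & Least concave majorant, monotone rearrangement & Supremum\\
Self-adjoint operator & Spectrum & Hausdorff\\
Tame function & Persistence diagram & Bottleneck\\
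\bottomrule
\end{tabular}

\smallskip
\parbox{.92\textwidth}{\footnotesize\emph{Note}: inputs carry the supremum norm or the operator norm. The last row is the stability theorem of Cohen-Steiner, Edelsbrunner and Harer (2007).}
\end{table}

A simple case previews the main result. Let $\theta\in(0,1)$ be a mean and let $\phi(\theta)$ be the function $x\mapsto\max\{\theta,x\}$ on $[0,1]$. Whatever $\theta$ is, the coordinate $x=\theta$ sits at a kink. The bootstrap of the error process is therefore inconsistent at \emph{every} population (Andrews 2000). Yet $\|\phi(\theta')-\phi(\theta'')\|_\infty=|\theta'-\theta''|$, so the band is valid. The envelope of two continuous distribution functions has the same kink wherever they cross, and a crossing survives small perturbations.

\subsection{Estimation}

Fix $\alpha\in(0,1/2)$ and define
\[
T_n=\sqrt n\,d(\phi(\hat\theta_n),\phi(\theta)),\qquad
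T_n^*=\sqrt n\,d(\phi(\hat\theta_n^*),\phi(\hat\theta_n)).
\]
Let $\hat c_n(q)$ be the $q$-quantile of $T_n^*$ given the data. The ordinary bootstrap confidence set is
\[
\mathcal C_n=\{y\in M:\sqrt n\,d(\phi(\hat\theta_n),y)\le\hat c_n(1-\alpha)\}.
\]
For the supremum distance, this is the band in Algorithm 1 of VGW.

When $\phi$ is $1$-Lipschitz, it is convenient to extend $d(\phi(x),\phi(x'))$ to all of $\D$. Put $f_y(x)=\inf_{z\in\D_\phi}\{d(\phi(z),y)+\|x-z\|\}$ and $d_\phi(x,x')=\sup_{y\in M}(f_y(x)-f_y(x'))_+$. Then $d_\phi$ is a distance on $\D$, is at most $\|x-x'\|$, and equals $d(\phi(x),\phi(x'))$ on $\D_\phi$. The rescaled error $s_t(x,g)=d_\phi(x+tg,x)/t$ satisfies
\begin{equation}\label{eq:s}
0\le s_t(x,g)\le\|g\|,\qquad |s_t(x+th,g)-s_t(x,g')|\le2\|h\|+\|g-g'\|.
\end{equation}
With $t=n^{-1/2}$, we have $T_n=s_t(\theta,G_n)$ and $T_n^*=s_t(\hat\theta_n,G_n^*)$.

\section{Results}\label{sec:results}

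\subsection{The validity of the bootstrap at almost every population}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:pop} hold, and let $\phi$ be any map into any set with a distance. For $\mu$-almost every population $\theta$ at which $\phi$ is calm, there is a Lipschitz sublinear function $p_\theta:\D\to[0,\infty)$ such that
\[
T_n=p_\theta(G_n)+o_P(1),\qquad T_n^*=p_\theta(G_n^*)+o_P(1).
\]
At every such population,
\[
\sup_{f\in\BL(\R)}|\E^*f(T_n^*)-\E_\theta f(T_n)|\overset{P}{\longrightarrow}0,
\]
and, unless $T_n\to0$ in probability, $P_\theta(\phi(\theta)\in\mathcal C_n)\to1-\alpha$.
\end{theorem}

The coverage statement holds at the fixed population $\theta$; it is not an average over $\mu$. It applies to every row of Table \ref{tab:ex}, with no condition on the uniqueness of maximizers, on contact sets, or on gaps between eigenvalues.

As a further application, consider the distributional synthetic control for ordinal outcomes (Gunsilius 2023; VGW, equation (2)). Outcomes take the values $1,\dots,m$, with $m\ge2$. Unit $0$ is treated, units $1,\dots,J$ are donors, and there are $k_0$ pre-treatment periods. The optimal weights in period $k$ form the set
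\[
\Lambda_k=\argmin_{\lambda\in\Delta^J}\sum_{y<m}\Big|\sum_{j=1}^J\lambda_jF_{jk}(y)-F_{0k}(y)\Big|,
\]
where $\Delta^J$ is the unit simplex. The implied treatment effects form the set
\[
\mathcal S=\Big\{F_{0,\mathrm{post}}-\sum_{j=1}^J\lambda_jF_{j,\mathrm{post}}:\ \lambda\in\frac1{k_0}\sum_{k=1}^{k_0}\Lambda_k\Big\}.
\]
When $J>m$, as with VGW's 31 donors and 10 titles, the weights are not unique whenever the treated unit is interior to the convex hull of the donors. This happens on an open set of populations.

\begin{corollary}\label{cor:dsc}
Suppose that each unit and period has an independent i.i.d.\ sample of size $n$, resampled separately. For Lebesgue-almost every vector of cell probabilities, the bootstrap confidence set for $\mathcal S$ in the Hausdorff distance has asymptotic coverage $1-\alpha$. So does the uniform band for the effect obtained from the lexicographically smallest element of each $\Lambda_k$.
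\end{corollary}

\subsection{How Often Can the Bootstrap Be Inaccurate?}

Theorem \ref{thm:main} fixes $\phi$ and lets $n$ grow. For any given $n$, a map that oscillates at scale $n^{-1/2}$ defeats the bootstrap, so there can be no rate that is uniform in $\phi$. What can be bounded uniformly is the number of scales at which this happens. Define the average bootstrap error
\[
e_n(\phi)=\sup_{f\in\BL(\R)}\int\E_\theta\big|\E^*f(T_n^*)-\E_\theta f(T_n)\big|\,d\mu .
\]

\begin{theorem}\label{thm:scales}
(a) There is a universal constant $C$ with the following property. Let Assumption \ref{ass:pop} hold with $\sigma^2:=\iint\|g\|^2\,d\nu_\theta(g)\,d\mu\in(0,\infty)$. For every $\eps>0$ there is $n_0$ such that
\[
\sum_{n\ge n_0}\frac{(e_n(\phi)-\eps)_+^2}{n}\le C\sigma^2
\]
for all $(M,d)$ and all $1$-Lipschitz maps $\phi$.

(b) Let $\theta$ be uniform on $[0,1]$, $\hat\theta_n\sim N(\theta,1/n)$, and $\hat\theta_n^*\sim N(\hat\theta_n,1/n)$. There is $c>0$ such that, for all small $\eps$ and every $n_0$, some $1$-Lipschitz $\phi:\R\to\R$ satisfies
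\[
\sum_{n\ge n_0:\ e_n(\phi)>\eps}\frac1n\ge\frac{c}{\eps^2}.
\]
\end{theorem}

The sum in (b) counts, up to a constant, the doublings of the sample size during which the bootstrap is inaccurate. Part (a), applied with $\eps/2$, bounds it by $4C\sigma^2/\eps^2$ for large $n_0$. The worst case over all spaces $\D$ and $M$ is thus of the same order as for a real function of a normal mean. Only the threshold $n_0$ depends on the rest of the model, and it does not depend on $\phi$.

\subsection{What About the Exceptional Populations?}

A null set can matter. In VGW's causal model, identification requires the donors to replicate the treated quantile function exactly. The Gram determinant of all $J+1$ quantile functions then vanishes, which is a null event under a nondegenerate Gaussian measure. We now show that protection at such populations costs nothing, asymptotically, at almost all the others.

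\begin{assumption}\label{ass:unif}
For a class $\Theta$ of populations, $\sup_{\theta\in\Theta}r_n(\theta)\to0$, and the laws $\nu_\theta$, $\theta\in\Theta$, are uniformly tight in a closed subspace $\D_0$.
\end{assumption}

Put $\beta_j=\alpha2^{-j-3}$. By uniform tightness, we can choose compact symmetric sets $K_j\subset\D_0$ with $0\in K_j$, $K_j+K_j\subset K_{j+1}$, and $\inf_{\theta\in\Theta}\nu_\theta(K_j)\ge1-\beta_j$. In finite dimension, balls will do. For a $1$-Lipschitz $\phi$ and $t=n^{-1/2}$, let
\begin{gather*}
\osc_j(x)=\sup_{g,h,h'\in K_j}|s_t(x+th,g)-s_t(x+th',g)|,\\
j(x)=\sup\{j\ge1:\osc_j(x)\le1/j\}\in\{0,1,\dots,\infty\},
\end{gather*}
with $\sup\emptyset=0$. The index $\hat\jmath=j(\hat\theta_n)$ measures how far the center of the bootstrap can be moved without changing the resampled distances. Define
\[
\tilde c_n=\begin{cases}
\hat c_n(1-\alpha+\alpha2^{-\hat\jmath})+1/\hat\jmath&\text{if }\hat\jmath\ge1,\\
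\text{the conditional $(1-\alpha/2)$-quantile of }\|G_n^*\|&\text{if }\hat\jmath=0.
\end{cases}
\]

\begin{theorem}\label{thm:uniform}
(a) Under Assumption \ref{ass:unif}, there is a sequence $\eta_n\downarrow0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\phi}\ \inf_{\theta\in\Theta}P_\theta(T_n\le\tilde c_n+\eta_n)\ge1-\alpha,
\]
where $\phi$ ranges over all $1$-Lipschitz maps into all $(M,d)$.

(b) If also Assumption \ref{ass:pop} holds with $\D_0\subset\T_\xi$ almost surely, then for each $1$-Lipschitz $\phi$, $\tilde c_n-\hat c_n(1-\alpha)\to0$ in probability at $\mu$-almost every population.
\end{theorem}

The critical value does not depend on $\mu$, so (b) holds for every admissible law of the population.

\subsection{Discussion}

Calmness cannot be weakened in a result that holds for all estimators satisfying Assumption \ref{ass:clt}. Suppose that $d$ is a metric and $\phi$ is not calm at $\theta$. Then there are $x_k\ne\theta$ with $t_k:=k\|x_k-\theta\|\to0$ and $d(\phi(x_k),\phi(\theta))\ge kt_k$. Pass to a subsequence along which the integers $n_k=\lceil t_k^{-2}\rceil$ increase. Let $\hat\theta_n^*=\hat\theta_n$ equal $x_k$ when $n=n_k$, and $\theta$ otherwise. Assumption \ref{ass:clt} holds with $G=0$, while $T_{n_k}\to\infty$ and $T_n^*=0$. The same sequence shows that a map that is not calm is not Hadamard directionally differentiable tangentially to any set containing $0$. Every map covered by the directional delta method is therefore calm. The Grenander estimator is a natural example that is not calm and for which the bootstrap fails (Sen, Banerjee and Woodroofe 2010).

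The results have three limits. The distance is fixed in advance, so bands studentized by bootstrap standard errors are not covered. When $T_n\to0$, Theorem \ref{thm:main} gives consistency but makes no claim about coverage. Finally, $\tilde c_n$ requires a known Lipschitz constant and the solution of nonconvex maximization problems, and we do not provide an efficient algorithm for them.

\section{Conclusion}\label{sec:conclusion}

The almost-everywhere validity that VGW found for one estimator is a general property of bootstrap confidence sets. It holds for every calm estimator and every distance, including cases in which the bootstrap of the error process fails at every population. For Lipschitz estimators, the exceptional sample sizes obey a sharp dimension-free bound, and the exceptional populations can be covered at no asymptotic cost elsewhere. Data-dependent distances and the computation of the uniform critical value remain open.

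\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ambrosio, L. and Kirchheim, B. (2000), `Rectifiable sets in metric and Banach spaces', \emph{Math. Ann.} 318.

Andrews, D. W. K. (2000), `Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space', \emph{Econometrica} 68.

Azzam, J. and Schul, R. (2014), `A quantitative metric differentiation theorem', \emph{Proc. Amer. Math. Soc.} 142.

Beran, R. (1997), `Diagnosing bootstrap success', \emph{Ann. Inst. Statist. Math.} 49.

Berger, R. L. and Boos, D. D. (1994), `P values maximized over a confidence set for the nuisance parameter', \emph{J. Amer. Statist. Assoc.} 89.

Bogachev, V. I. (1998), \emph{Gaussian Measures}, American Mathematical Society.

Borell, C. (1974), `Convex measures on locally convex spaces', \emph{Ark. Mat.} 12.

Cho, J. and Russell, T. M. (2024), `Simple inference on functionals of set-identified parameters defined by linear moments', \emph{J. Bus. Econom. Statist.} 42.

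Cohen-Steiner, D., Edelsbrunner, H. and Harer, J. (2007), `Stability of persistence diagrams', \emph{Discrete Comput. Geom.} 37.

Dorronsoro, J. R. (1985), `A characterization of potential spaces', \emph{Proc. Amer. Math. Soc.} 95.

Duda, J. (2007), `Metric and $w^*$-differentiability of pointwise Lipschitz mappings', \emph{Z. Anal. Anwend.} 26.

D\"umbgen, L. (1993), `On nondifferentiable functions and the bootstrap', \emph{Probab. Theory Related Fields} 95.

Fang, Z. and Santos, A. (2019), `Inference on directionally differentiable functions', \emph{Rev. Econ. Stud.} 86.

Firpo, S., Galvao, A. F. and Parker, T. (2023), `Uniform inference for value functions', \emph{J. Econometrics} 235.

Gin\'e, E. and Zinn, J. (1990), `Bootstrapping general empirical measures', \emph{Ann. Probab.} 18.

Golse, F., Lions, P.-L., Perthame, B. and Sentis, R. (1988), `Regularity of the moments of the solution of a transport equation', \emph{J. Funct. Anal.} 76.

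Gunsilius, F. (2023), `Distributional synthetic controls', \emph{Econometrica} 91.

Hong, H. and Li, J. (2018), `The numerical delta method', \emph{J. Econometrics} 206.

Kirchheim, B. (1994), `Rectifiable metric spaces: local structure and regularity of the Hausdorff measure', \emph{Proc. Amer. Math. Soc.} 121.

Kojevnikov, D. (2026), `On the conditional consistency of the bootstrap', arXiv:2611.02243.

Korevaar, N. J. and Schoen, R. M. (1993), `Sobolev spaces and harmonic maps for metric space targets', \emph{Comm. Anal. Geom.} 1.

Lepski, O. V. (1990), `On a problem of adaptive estimation in Gaussian white noise', \emph{Theory Probab. Appl.} 35.

Putter, H. and van Zwet, W. R. (1996), `Resampling: consistency of substitution estimators', \emph{Ann. Statist.} 24.

Sen, B., Banerjee, M. and Woodroofe, M. (2010), `Inconsistency of bootstrap: the Grenander estimator', \emph{Ann. Statist.} 38.

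van der Vaart, A. W. and Wellner, J. A. (1996), \emph{Weak Convergence and Empirical Processes}, Springer.

Van Dijcke, D., Gunsilius, F. and Wright, A. (2026), `Return to office and the tenure distribution', \emph{Rev. Econ. Stat.}, forthcoming, arXiv:2405.04352.

\endgroup

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}
\bigskip
\begin{center}{\Large\bf Appendix}\end{center}

\section{Validity at almost every population}

We first expand distances to first order and then derive the bootstrap result. The finite-dimensional step is a form of Kirchheim's theorem.

\begin{lemma}\label{lem:kirch}
Let $g_0,g_1,\dots$ be $L$-Lipschitz real functions on $\R^m$. At almost every $x$, all $g_i$ are differentiable and, for all $a,b\in\mathbb Q^m$,
\[
\lim_{t\downarrow0}\frac1t\sup_i\{g_i(x+ta)-g_i(x+tb)\}=\sup_i\nabla g_i(x)\cdot(a-b).
\]
\end{lemma}

\begin{proof}
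Fix $a,b$. By Rademacher's theorem, $\Gamma(y)=\sup_i\nabla g_i(y)\cdot(a-b)$ is defined almost everywhere, and it is bounded and measurable. Let $x$ be a Lebesgue point of $\Gamma$ at which all $g_i$ are differentiable. Taking one $i$ at a time shows that the lower limit is at least $\Gamma(x)$.

For the upper limit, move both endpoints by $tz$, with $z$ uniform on the ball of radius $\eps$, and integrate along the segment between them. For every $i$,
\[
\frac{g_i(x+ta)-g_i(x+tb)}t\le2L\eps+\E_z\int_0^1\Gamma\big(x+t(b+z+s(a-b))\big)\,ds .
\]
The last term averages $\Gamma$ against a density of size $O(t^{-m})$ on a ball of radius $O(t)$ around $x$, so it tends to $\Gamma(x)$. Now let $\eps\downarrow0$.
\end{proof}

\begin{proposition}\label{prop:diff}
Let Assumption \ref{ass:pop}(i)--(ii) hold. For almost every $\xi$ such that $\phi$ is calm at $\theta=\Psi(\xi)$, there are linear functionals $\ell_0=0,\ell_1,\dots$ on $\D$, with uniformly bounded norms, such that $p_\theta=\sup_i\ell_i$ satisfies
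\begin{equation}\label{eq:md}
\frac{d(\phi(\theta+t_nu_n),\phi(\theta+t_nv_n))}{t_n}\longrightarrow p_\theta(u-v)
\end{equation}
whenever $t_n\downarrow0$, $u_n\to u\in\T_\xi$, $v_n\to v\in\T_\xi$, and both arguments lie in $\D_\phi$.
\end{proposition}

\begin{proof}
\emph{Step 1: Reduction to Lipschitz pieces.}
Let $E_k$ be the set of $x\in\D_\phi\cap\Psi(\Xi)$ such that $\bar d(\phi(x'),\phi(x))\le k\|x'-x\|$ for all $x'\in\D_\phi$ within $1/k$ of $x$. These sets cover the calm populations. By separability, each is a countable union of sets of diameter at most $1/k$. It suffices to treat one such set $E$, on which $\phi$ is $k$-Lipschitz.

Let $x_1,x_2,\dots$ be dense in $E$. Put $f_0=0$ and $f_i(x)=d(\phi(x),\phi(x_i))$ for $x\in E$, and extend each $f_i$ to a $k$-Lipschitz function on $\D$. Let $d_E(x,x')=\sup_i\{f_i(x)-f_i(x')\}$. On $E\times E$, this equals $d(\phi(x),\phi(x'))$: the triangle inequality gives one bound, and letting $x_i\to x'$ gives the other.

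\emph{Step 2: The exceptional set.}
Put $g_i=f_i\circ\Psi$ and $g_E=\dist(\Psi(\cdot),E)$. Call $\xi$ good if the following holds for all rational $a,b\in c_{00}$. Each of the functions $g=g_E,g_0,g_1,\dots$ has a two-sided derivative at $\xi$ in the direction $a$, equal to $\sum_ja_j\partial_jg(\xi)$, and
\begin{equation}\label{eq:good}
\lim_{t\downarrow0}\frac{d_E(\Psi(\xi+ta),\Psi(\xi+tb))}t=\sup_i\sum_j(a_j-b_j)\partial_jg_i(\xi).
\end{equation}
These are countably many conditions. Each is Borel, since the limits can be taken along rational $t$. If $a,b\in\R^m$, then by Rademacher's theorem and Lemma \ref{lem:kirch} each fails only on a Lebesgue-null subset of every slice $\xi+\R^m$. By Assumption \ref{ass:pop}(i), almost every $\xi$ is good.

\emph{Step 3: The expansion.}
Let $\xi$ be good, with $\theta=\Psi(\xi)\in E$. Since $f_i$ is $k$-Lipschitz, $|\sum_ja_j\partial_jg_i(\xi)|\le k\|\Psi'_\xi a\|$ for rational $a$, and hence for all $a\in c_{00}$. So $\ell_i(\Psi'_\xi a)=\sum_ja_j\partial_jg_i(\xi)$ defines a linear functional of norm at most $k$, which we extend to $\D$ by Hahn--Banach.

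The functions $d_E$, $p_\theta$, and $\dist(\cdot,E)$ are Lipschitz, and the vectors $\Psi'_\xi a$ with rational $a$ are dense in $\T_\xi$. Thus \eqref{eq:good} gives
\[
d_E(\theta+t_nu_n,\theta+t_nv_n)/t_n\to p_\theta(u-v).
\]
Since $g_E$ attains its minimum $0$ at $\xi$, its derivatives vanish there. The same approximation therefore gives points $y_n,z_n\in E$ within $o(t_n)$ of $\theta+t_nu_n$ and $\theta+t_nv_n$. Applying the definition of $E_k$ at $y_n$ and $z_n$,
\begin{align*}
d(\phi(\theta+t_nu_n),\phi(\theta+t_nv_n))&=d(\phi(y_n),\phi(z_n))+o(t_n)=d_E(y_n,z_n)+o(t_n)\\
&=d_E(\theta+t_nu_n,\theta+t_nv_n)+o(t_n).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\xi$ at which Proposition \ref{prop:diff} and Assumption \ref{ass:pop}(iii) apply, and write $p=p_\theta$.

\emph{Step 1: Consistency.}
Let $K\subset\T_\xi$ be compact and $\eps>0$. By \eqref{eq:md} and a subsequence argument, there is $\tau>0$ such that
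\begin{equation}\label{eq:compact}
\big|t^{-1}d(\phi(\theta+tu),\phi(\theta+tv))-p(u-v)\big|\le\eps
\end{equation}
whenever $t\le\tau$, both $u$ and $v$ are within $\tau$ of $K$, and both arguments lie in $\D_\phi$. Choose a compact $K_0\subset\T_\xi$ with $0\in K_0$ and $\nu_\theta(K_0)\ge1-\eps$, and take $K=K_0+K_0$. By Assumption \ref{ass:clt}, $G_n$ and $G_n^*$ are both within $\tau/2$ of $K_0$ with probability at least $1-2\eps-o(1)$. Applying \eqref{eq:compact} to $(u,v)=(G_n,0)$ and to $(u,v)=(G_n+G_n^*,G_n)$ gives the two expansions. Since $p$ is Lipschitz, Assumption \ref{ass:clt} and Markov's inequality show that the law of $T_n$ converges to that of $p(G)$, and that the conditional law of $T_n^*$ does so in probability.

\emph{Step 2: Coverage.}
If $T_n$ does not tend to $0$, some $\ell_i(G)$ is a nondegenerate centered normal variable. Hence $H(r)=P(p(G)\le r)$ satisfies $H(0)\le1/2$ and $H(r)<1$ for all $r$. Also $H(r)>0$ for $r>0$, because $0$ lies in the support of $\nu_\theta$. Tight Gaussian measures are log-concave (Borell 1974) and $p$ is convex, so $\log H$ is concave on $(0,\infty)$. As $\log H$ is finite and negative there and tends to $0$, it is continuous and strictly increasing. So $H(c)=1-\alpha$ for a unique $c>0$. It follows that $\hat c_n(1-\alpha)\to c$ in probability and that $P_\theta(T_n\le\hat c_n(1-\alpha))\to1-\alpha$.
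\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dsc}]
Let $\theta$ collect the values of all distribution functions at $1,\dots,m-1$, and let it be uniform on the open set where all cell probabilities are positive. Then Assumption \ref{ass:pop} holds and $G$ has full support.

The set $\Lambda_k$ is the projection of the optimal face of the linear program that minimizes $\sum_yz_y$ subject to $\lambda\in\Delta^J$ and $z_y\ge\pm(\sum_j\lambda_jF_{jk}(y)-F_{0k}(y))$. This face is compact, so it is the convex hull of the optimal vertices. By Cramer's rule, every vertex belongs to a fixed finite list of rational functions of $\theta$. Whether a member of the list is defined, feasible, optimal, or lexicographically smallest is determined by the signs of finitely many polynomials in $\theta$. These signs are locally constant off the zero sets of the nonzero polynomials, and those sets are null. Near almost every $\theta$, each $\Lambda_k$ is thus the convex hull of a fixed list of smooth functions, one of which is its smallest element. Both targets are therefore calm there.

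Adding $tu$ to $F_{0,\mathrm{post}}$ translates either target by $tu$, so $p_\theta$ equals $\|u\|$ in that direction. As $G$ has full support, $p_\theta(G)$ is not almost surely zero, and Theorem \ref{thm:main} applies.
\end{proof}

\section{The exceptional sample sizes}

In this section, $C$ denotes universal constants. We write $\Var_k(z_j)$ for the empirical variance of $z_0,\dots,z_{k-1}$. The triangle inequality will control how the error in a direction varies when the center moves in that \emph{same} direction. The bootstrap moves the center in an \emph{independent} direction. The next lemma passes from the first kind of variation to the second.

\begin{lemma}\label{lem:avg}
Let $A$ be a centered Gaussian vector in $\R^m$, let $\E\int v(x,A)^2dx<\infty$, and put $V(x)=\E v(x,A)$. For every $t>0$,
\[
\E\int|V(x+tA)-V(x)|^2dx\le C\sum_{l\ge1}2^{-l/2}\,\E\int\Var_{2^l}\big(v(x+jtA,A)\big)\,dx .
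\]
\end{lemma}

\begin{proof}
Let $\hat v$ be the unitary Fourier transform of $v$ in $x$. Put $D_k(y)=k^{-1}\sum_{j<k}e^{ijy}$ and $W(y)=\sum_{l\ge1}2^{-l/2}(1-|D_{2^l}(y)|^2)$. By Plancherel's theorem, the sum on the right equals $\int\E[|\hat v(\omega,A)|^2W(t\omega\cdot A)]\,d\omega$. The left side equals $\int2(1-e^{-r^2/2})|\E\hat v(\omega,A)|^2d\omega$, where $r=r(\omega)$ is the standard deviation of $t\omega\cdot A$. Frequencies with $r=0$ contribute nothing to it.

Let $\langle y\rangle=\dist(y,2\pi\mathbb Z)$. Then $|D_k(y)|\le\pi/(k\langle y\rangle)$. Keeping only the first $l$ with $2^l\ge2\pi/\langle y\rangle$ gives $W(y)\ge\langle y\rangle^{1/2}/C$. For $r>0$, the density of $t\omega\cdot A$ modulo $2\pi$ is at most $C\max\{1,1/r\}$, so $\E[1/W(t\omega\cdot A)]\le C\max\{1,1/r\}$. By Cauchy--Schwarz,
\[
|\E\hat v(\omega,A)|^2\le C\max\{1,1/r\}\,\E[|\hat v(\omega,A)|^2W(t\omega\cdot A)].
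\]
The claim follows because $1-e^{-r^2/2}\le\min\{1,r^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scales}(a)]
All $o(1)$ terms are uniform in $(M,d)$, $\phi$, and $f\in\BL(\R)$.

\emph{Step 1: Reduction to Gaussian noise.}
Let $t=n^{-1/2}$ and $F(x)=\int f(s_t(x,g))\,d\nu_\theta(g)$. By \eqref{eq:s}, the functions $g\mapsto f(s_t(x,g))$ and $h\mapsto|F(\theta+th)-F(\theta)|/2$ belong to $\BL(\D)$. Hence
\[
\E_\theta|\E^*f(T_n^*)-\E_\theta f(T_n)|\le\int|F(\theta+th)-F(\theta)|\,d\nu_\theta(h)+3r_n(\theta),
\]
and $\int r_n\,d\mu\to0$ by dominated convergence. Replacing $t$ by any point of $I_n=((n+1)^{-1/2},n^{-1/2}]$ changes $s_t(\theta+th,g)$ by at most $C(\|h\|+\|g\|)/n$. We may therefore use any $t\in I_n$, at a cost of $o(1)$.

\emph{Step 2: Reduction to finitely many coordinates.}
A tight centered Gaussian element of $\T_\xi$ is a mean-square convergent series with independent standard normal coefficients and terms in $\T_\xi$ (Bogachev 1998, Section 3.5). So $\nu_\theta$ is a limit, in the $2$-Wasserstein distance, of laws of $\Psi'_\xi QZ$, with $Q$ a rational square matrix and $Z$ standard normal. List these matrices, starting with $0$, and let $Q(\xi)$ give the best approximation among the first $N$. Put $\eta=\min\{\eps/10,\sigma\}$. By dominated convergence, we can fix $N$ so that the mean squared Wasserstein distance is at most $\eta^2$. Pad the $N$ matrices to a common size $m$, and let $A=Q(\xi)Z$ with $Z$ independent of $\xi$. Define
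\begin{gather*}
u_t(\xi,a)=d_\phi(\Psi(\xi+ta),\Psi(\xi))/t,\qquad F_t(\xi,Q)=\E_Zf(u_t(\xi,QZ)),\\
\Delta(t)^2=\sup_f\E|F_t(\xi+tA,Q(\xi))-F_t(\xi,Q(\xi))|^2,\qquad\En(t)=\E\,u_t(\xi,A)^2 .
\end{gather*}
Given $\xi$, take independent copies $(G,A)$ and $(G',A')$ of an optimal coupling. By \eqref{eq:s} and Assumption \ref{ass:pop}(ii), $u_t(\xi,A')$ differs from $s_t(\theta,G')$ by at most $\eta+o(1)$ in mean. Likewise, $u_t(\xi+tA,A')$ differs from $s_t(\theta+tG,G')$ by at most $3\eta+o(1)$. Also $\En(t)^{1/2}\le\sigma+\eta+o(1)$. So for large $n$ and all $t\in I_n$,
\begin{equation}\label{eq:red}
e_n(\phi)\le\Delta(t)+\eps/2,\qquad\En(t)\le9\sigma^2 .
\end{equation}

\emph{Step 3: Variation along the direction of the error.}
Write $\xi=(x,y)$ with $x\in\R^m$. For each value $Q$ of $Q(\xi)$, let $\rho_{y,Q}(x)$ be the conditional density of $x$ given $y$, multiplied by $1\{Q(x,y)=Q\}$. Translation is continuous in $L^1(\R^m)$, so the law of $(\xi+sA,A)$ tends to that of $(\xi,A)$ in total variation as $s\to0$. Since $u_t(\cdot,a)\le L_m|a|$, it follows that $\E\,u_t(\xi+sA,A)^2=\En(t)+o(1)$ as $s\to0$, uniformly in $t$.

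For an integer $k$, put $U_j=u_t(\xi+jtA,A)$ and $U=u_{kt}(\xi,A)$. The triangle inequality gives $0\le U\le k^{-1}\sum_{j<k}U_j$. Therefore $k^{-1}\sum_{j<k}(U_j-U)^2\le k^{-1}\sum_{j<k}U_j^2-U^2$. As $f$ is $1$-Lipschitz,
\begin{equation}\label{eq:energy}
0\le\E\Var_k(f(U_j))\le\En(t)-\En(kt)+o(1)\qquad\text{as $kt\to0$, uniformly in $k$.}
\end{equation}

\emph{Step 4: Variation along an independent direction.}
Fix $y$ and $Q$, write $\rho=\rho_{y,Q}$, and apply Lemma \ref{lem:avg} to $A=QZ$ and $v(x,a)=\sqrt{\rho(x)}\,f(u_t((x,y),a))$. On both sides, replace each $\sqrt{\rho(x+jtA)}$ by $\sqrt{\rho(x)}$. Since $0\le f\le1$, this costs constant factors and an additive error of at most
\[
C\sum_{l\ge1}2^{-3l/2}\sum_{j<2^l}\E\int\big(\sqrt{\rho(x+jtA)}-\sqrt{\rho(x)}\big)^2dx .
\]
The error does not involve $\phi$ or $f$. After summing over $Q$ and integrating over $y$, it tends to $0$ with $t$ by dominated convergence. Hence $\Delta(t)^2\le C\sup_f\sum_l2^{-l/2}\E\Var_{2^l}(f(U_j))+o(1)$. For a fixed integer $R$, use \eqref{eq:energy} when $l\le R$ and bound the variance by $1$ otherwise:
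\begin{equation}\label{eq:delta}
\Delta(t)^2\le C\sum_{l=1}^R2^{-l/2}\big(\En(t)-\En(2^lt)\big)+C2^{-R/2}+o(1).
\end{equation}

\emph{Step 5: Summing over scales.}
For $t\le t_0$, let $\bar\En(t)=\max\{\En(2^lt):l\ge0,\ 2^lt\le t_0\}$. Then $\bar\En(t)\ge\bar\En(2t)$ for $t\le t_0/2$. By \eqref{eq:energy}, $\sup_{t\le t_0}|\bar\En(t)-\En(t)|\to0$ as $t_0\to0$, uniformly in $\phi$. By \eqref{eq:red} and \eqref{eq:delta}, we can choose $R$ and then $t_0$, independently of $\phi$, so that $\bar\En\le9\sigma^2$ and, for $t\le2^{-R}t_0$,
\[
\Delta(t)^2\le CS(t)+\eps^2/4,\qquad S(t):=\sum_{l=1}^R2^{-l/2}\big(\bar\En(t)-\bar\En(2^lt)\big).
\]
The $l$th difference in $S$ is nonnegative, and its integral against $dt/t$ telescopes to at most $9\sigma^2l\log2$. Thus $\int_0^{2^{-R}t_0}S(t)\,dt/t\le C\sigma^2$. For large $n$, \eqref{eq:red} gives $(e_n(\phi)-\eps)_+^2\le CS(t)$ on $I_n$. The intervals $I_n$ are disjoint and $\int_{I_n}dt/t\ge1/(4n)$, which completes the proof.
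\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scales}(b)]
\emph{Step 1: The map.}
Let $b\ge4$ be an even integer, let $1/(4\delta)$ be a positive integer, and put $N=\lfloor1/(32\delta^2)\rfloor$. For $k\ge0$, put $h_k=b^{-n_0-k}$ and $\zeta_k(x)=(-1)^{\lfloor x/h_k\rfloor}$, and call the intervals $[ih_k,(i+1)h_k)$ the $k$-cells. Define functions on $\R$ by
\[
w_0=\tfrac12,\qquad a_k=1\{\tfrac14<w_{k-1}<\tfrac34\},\qquad w_k=w_{k-1}+\delta a_k\zeta_k,\qquad\phi(x)=\int_0^xw_N .
\]
Then $w_k\in[1/4,3/4]$, so $\phi$ is $1$-Lipschitz. The sequence $w_k(\theta)$ is a stopped simple random walk. Kolmogorov's maximal inequality gives $P(a_k(\theta)=0)\le16N\delta^2\le1/2$ for $k\le N$.

\emph{Step 2: Its increments at scale $h_k$.}
Fix $1\le k\le N$ and $n$ such that $t=n^{-1/2}=\kappa h_k$ with $\kappa\in[1/2,1]$. Put $w=w_{k-1}(\theta)$, $a=a_k(\theta)$, $Y=\theta/h_k$, and $\psi(y)=\dist(y,2\mathbb Z)$. We claim that
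\begin{equation}\label{eq:inc}
\frac{\phi(\theta+tz'+tz)-\phi(\theta+tz')}t
=wz+\frac{\delta a}\kappa\big\{\psi(Y+\kappa z'+\kappa z)-\psi(Y+\kappa z')\big\}+\mathrm{Rem},
\end{equation}
where the mean of $|\mathrm{Rem}|$ over $\theta$ is at most $C\delta(1+|z|+|z'|)^2/b$.

Indeed, $\int_0^xa_j\zeta_j=a_j(x)h_j\psi(x/h_j)\in[0,h_j]$, so the levels $j>k$ contribute at most $2\delta/(b-1)$. The rest of the remainder comes from freezing $w_{k-1}$ and $a_k$ at their values at $\theta$. The points $\theta$ and $\theta+x$ lie in different $j$-cells with probability at most $|x|/h_j$. Summing over $j<k$,
\[
\E|w_{k-1}(\theta+x)-w|+\delta\,\E|a_k(\theta+x)-a|\le C\delta|x|/(bh_k).
\]
Integrating over $x$ between $tz'$ and $tz'+tz$ proves the claim.

\emph{Step 3: The bootstrap error.}
Take $f(x)=e^{-x_+}$, and let $Z,Z'$ be independent standard normal variables. The second term in \eqref{eq:inc} is at most $\delta|z|\le w|z|$ in absolute value, so it cannot reverse the sign of the first. A Taylor expansion of $f$, used with $z'=Z'$ for $T_n^*$ and with $z'=0$ for $T_n$, gives
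\[
e_n(\phi)\ge\delta\,\E\big[a\,|H_{\kappa,w}(Y+\kappa Z')-H_{\kappa,w}(Y)|\big]-C\delta/b-C\delta^2,
\]
where $H_{\kappa,w}(y)=\kappa^{-1}\E[e^{-w|Z|}\operatorname{sign}(Z)\psi(y+\kappa Z)]$. This function is continuous and $2$-periodic. Its first Fourier coefficient is $-2i\pi^{-2}\kappa^{-1}\E[e^{-w|Z|}\sin(\pi\kappa|Z|)]$. This is nonzero, because the sine transform of a positive, strictly decreasing, integrable function is positive. So $H_{\kappa,w}$ is not constant.

Modulo $2$, $Y$ is uniform and independent of $(w,a)$. By continuity and compactness, $\E|H_{\kappa,w}(Y+\kappa Z')-H_{\kappa,w}(Y)|\ge c_0>0$ for all fixed $(\kappa,w)\in[1/2,1]\times[1/4,3/4]$. Fixing $b$ large, we get $e_n(\phi)\ge c_0\delta/4$ for small $\delta$. This holds on the $N$ disjoint ranges $h_k^{-2}\le n\le4h_k^{-2}$. Each lies above $n_0$ and contributes at least $1$ to $\sum1/n$. Choosing $\delta$ with $\eps<c_0\delta/4\le2\eps$ gives $N\ge c/\eps^2$.
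\end{proof}

\section{The uniformly valid critical value}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
For (a), fix an integer $I\ge1$ and $0<4\tau<1/((I+2)(I+3))$. Let $j_0=j(\theta)$ and $i=\min\{\max\{j_0-1,1\},I\}$, which are not random. The event $\Omega=\{\dist(G_n,K_i)\le\tau\}$ has probability at least $1-\beta_i-o(1)$. Here and below, the error terms are bounded in mean by multiples of $r_n(\theta)/\tau$, so they are uniform in $\theta$ and $\phi$.

\emph{Step 1: Stability of the index.}
Since $\osc_j$ increases with $j$, we have $\osc_j(x)\le1/j$ exactly when $j\le j(x)$. For $j\ge i$, the inclusion $K_i+K_j\subset K_{j+1}$, the symmetry of $K_i$, and \eqref{eq:s} give, on $\Omega$,
\[
\osc_j(\hat\theta_n)\le\osc_{j+1}(\theta)+4\tau,\qquad\osc_j(\theta)\le\osc_{j+1}(\hat\theta_n)+4\tau .
\]
If $j_0\ge2$, the first inequality gives $\osc_i(\hat\theta_n)\le1/(i+1)+4\tau\le1/i$. If $j_0\le1$, then $i=1$. In either case, $\hat\jmath=0$ or $\hat\jmath\ge i$.

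If $j_0\le I+1$, the second inequality gives $\osc_{j_0+2}(\hat\theta_n)>1/(j_0+1)-4\tau>1/(j_0+2)$, so $\hat\jmath\le j_0+1\le i+2$. If $j_0>I+1$, then $i=I$. In either case, $\alpha2^{-\hat\jmath}\ge2\beta_i-2\beta_I$.

\emph{Step 2: Moving the center to $\theta$.}
On $\Omega\cap\{\hat\jmath\ge i\}$, we have $\osc_i(\hat\theta_n)\le1/\hat\jmath$. By \eqref{eq:s}, every $g$ within $\tau$ of $K_i$ then satisfies $s_t(\theta,g)\le s_t(\hat\theta_n,g)+1/\hat\jmath+4\tau$. Also $P^*(\dist(G_n^*,K_i)>\tau)\le\beta_i+o_P(1)$. With Step 1, this gives
\[
P^*\big(s_t(\theta,G_n^*)\le\tilde c_n+4\tau\big)\ge1-\alpha+\beta_i-2\beta_I-o_P(1).
\]
The same bound holds when $\hat\jmath=0$, because $s_t(\theta,g)\le\|g\|$ and $\beta_i\le\alpha/2$. It therefore holds on all of $\Omega$.

\emph{Step 3: Coverage.}
Let $\gamma=1-\alpha+\beta_i-3\beta_I$, let $H$ be the distribution function of $s_t(\theta,G)$, and let $q$ be its $\gamma$-quantile. None of these is random. By Assumption \ref{ass:unif}, $P^*(s_t(\theta,G_n^*)\le r)\le H(r+\tau)+o_P(1)$ simultaneously for all $r$. So on $\Omega$, outside an event of probability $o(1)$, we have $H(\tilde c_n+5\tau)\ge\gamma$ and hence $\tilde c_n+5\tau\ge q$. Likewise, $P_\theta(T_n\le q+\tau)\ge\gamma-o(1)$. Therefore
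\[
P_\theta(T_n\le\tilde c_n+6\tau)\ge\gamma-\beta_i-o(1)=1-\alpha-3\beta_I-o(1).
\]
Letting $I\to\infty$ and $\tau\to0$ slowly with $n$ proves (a).

\emph{Step 4: Agreement almost everywhere.}
Apply Proposition \ref{prop:diff} to the identity map from $\D$ to $(\D,d_\phi)$, and use \eqref{eq:compact} with $K=K_0+K_j+K_j$. At almost every population, $s_t(\hat\theta_n+th,g)=p_\theta(g)+o_P(1)$ uniformly over $g,h\in K_j$. Thus $\osc_j(\hat\theta_n)\to0$ for each $j$, and $\hat\jmath\to\infty$, both in probability. By the proof of Theorem \ref{thm:main}, the conditional law of $T_n^*$ converges to a law that is either the point mass at $0$ or has a continuous and strictly increasing distribution function near its $(1-\alpha)$-quantile. In both cases, $\hat c_n(1-\alpha+\alpha2^{-\hat\jmath})-\hat c_n(1-\alpha)\to0$ in probability, which proves (b).
\end{proof}

\end{document}
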